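\documentclass[12pt,reqno]{amsart}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\hN}{\widehat N}
\newcommand{\ws}{\xrightarrow{w^*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Pseudo- and Quasi-Normality with Limit Multipliers]
{Directional Pseudo- and Quasi-Normality with Limit Multipliers in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In finite dimensions, pseudo-normality and quasi-normality compare the signs of constraint residuals with one fixed multiplier. In their Asplund-space theory, Mao and Ye replace this multiplier by an approximating sequence in the first condition, and keep the image space finite-dimensional in the second. We ask whether either restriction is necessary. Under the same partial sequential normal compactness assumption, we prove that the classical form of directional pseudo-normality implies directional metric subregularity in every Asplund space. When the image space is an Asplund Banach lattice, we prove that the classical form of directional quasi-normality is a valid criterion if and only if the norm is order continuous. It is thus valid in $L^p$, $1<p<\infty$, and in $c_0$, but not in $c$. Applications to joint constraints and optimality conditions are given.
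\end{abstract}

\maketitle

\section{Introduction}
This paper concerns constraint qualifications for the problem
\begin{equation}\label{eq:model}
  \min_{x\in X}\ f(x)\qquad\text{s.t.}\quad P(x)\in\Lambda .
\end{equation}
Here $P$ is a continuous mapping between Asplund spaces $X$ and $Y$, the set $\Lambda\subset Y$ is closed, and $f$ is locally Lipschitz. Multipliers exist along a critical direction $u$ at a local minimizer $\bar x$ whenever $G:=P-\Lambda$ is metrically subregular in that direction \cite{Gf13,MY}.

Pseudo-normality and quasi-normality are two standard tests for subregularity. They originate in nonlinear programming \cite{He,BO} and were developed for geometric constraints with $\dim Y<\infty$ in \cite{GYZ,BYZ,BCH}. Both tolerate a nonzero abnormal multiplier $y^*$, unless it is the limit of normals $y_k^*$ to $\Lambda$ at points $s_k$ for which the residuals $P(x_k)-s_k$ agree with $y^*$ in sign. For pseudo-normality, agreement means
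\begin{equation}\label{eq:limit}
  \ip{y^*}{P(x_k)-s_k}>0 .
\end{equation}
For quasi-normality, it is required in every nonzero coordinate of $y^*$. These tests are useful because $y^*$ does not depend on $k$. For polyhedral $\Lambda$, one excludes \eqref{eq:limit} by showing that the single function $\ip{y^*}{P}$ has a local maximum at $\bar x$.

In infinite dimensions, the usual variational argument produces only
\begin{equation}\label{eq:moving}
  \ip{y_k^*}{P(x_k)-s_k}>0,\qquad y_k^*\ws y^* .
\end{equation}
Partial sequential normal compactness (PSNC) ensures that $y^*\ne0$, but it does not make the convergence strong. In a Hilbert space this is harmless, since $y_k^*$ is essentially the normalized residual. In $L^3$, however, every sequence produced by the usual argument may satisfy the \emph{opposite} of \eqref{eq:limit}; see Example~\ref{ex:opial}.

The existing results reflect this obstacle. Liu, L\"u, Zhang and Zhang \cite[Theorem~2.1]{LLZZ} prove an enhanced Fritz John condition for convex $\Lambda$ in reflexive spaces under a finite codimension assumption, and obtain \eqref{eq:limit} when $Y$ is a Hilbert space. Mao and Ye \cite{MY} treat all Asplund spaces under directional PSNC. They define pseudo-normality through \eqref{eq:moving}, and caution that no implication between the two sign conditions should be inferred \cite[Remark~4.2]{MY}. Their condition can fail even for linear equations in $\R^2$ (Example~\ref{ex:linear}). They consider quasi-normality only for $Y=\R^d$.

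We therefore ask whether the two classical conditions, with their signs unchanged, remain sufficient under directional PSNC. Our answers are as follows.
\begin{itemize}
\item Pseudo-normality remains sufficient in every Asplund space. If subregularity fails, then one sequence satisfies both \eqref{eq:limit} and \eqref{eq:moving} (Theorem~\ref{thm:pseudo} and Corollary~\ref{cor:pseudo}). No separability, convexity, smoothness of the norm, or finite codimension is assumed.
\item In a Banach lattice, quasi-normality has a literal meaning; in $L^p$ it is an almost everywhere sign condition. Among Asplund lattices, it is sufficient exactly in those with order continuous norm (Theorem~\ref{thm:quasi}).
\item The point-based criterion for joint constraints in \cite[Theorem~2]{GY} and \cite[Corollary~4.14]{MY} extends to infinite-dimensional image spaces, in a weaker form that includes \eqref{eq:limit} (Theorem~\ref{thm:joint}).
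\end{itemize}

Section~\ref{sec:prelim} collects definitions and standard tools. Sections~\ref{sec:pseudo} and~\ref{sec:quasi} treat pseudo-normality and quasi-normality, respectively. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
All spaces are real, and products carry the sum norm. We write $y^*|_E$ for the restriction of $y^*$ to a subspace $E$, and $E^\perp$ for the annihilator of $E$. The Fr\'echet normal cone is $\hN$, and $r^+:=\max\{r,0\}$. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. We use without comment that bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences.

\section{Preliminaries}\label{sec:prelim}
The notions recalled in this section are those of \cite{Gf13,MY}, apart from the sign in Definition~\ref{def:pseudo}.

\subsection{Directional Notions}
For points $\bar p,d$ of a Banach space and $\varepsilon>0$, consider the open set
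\[
  W_\varepsilon(\bar p;d):=\{\bar p+td'\mid 0<t<\varepsilon,\ \|d'-d\|<\varepsilon\}.
\]
We write $p_k\xrightarrow{d}\bar p$ if $p_k=\bar p+t_kd_k$ with $t_k\downarrow0$ and $d_k\to d$. Equivalently, each $W_\varepsilon(\bar p;d)$ contains all but finitely many $p_k$. The directional normal cone $N(\bar p;\Omega;d)$ consists of the weak$^*$ limits of sequences $p_k^*\in\hN(p_k;\Omega)$ with $p_k\xrightarrow{d}\bar p$. The set $\Omega$ is \emph{sequentially normally compact} (SNC) at $\bar p$ in the direction $d$ if every weak$^*$ null sequence of this kind is norm null.

A mapping $G:X\rightrightarrows Y$ is \emph{metrically subregular} at $(\bar x,0)\in\gph G$ in the direction $u$ if, for some $\kappa,\varepsilon>0$,
\[
  \dist(x,G^{-1}(0))\le\kappa\dist(0,G(x))\qquad\forall x\in W_\varepsilon(\bar x;u).
\]
We allow $u=0$ throughout; this gives ordinary metric subregularity.

\begin{definition}[Directional PSNC]
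Let $M:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\gph M$. A sequence $(x_k,y_k,y_k^*)$ is \emph{abnormal} for $M$ at $(\bar x,\bar y)$ in the direction $(u,v)$ if $\{y_k^*\}$ is bounded, $(x_k,y_k)\xrightarrow{(u,v)}(\bar x,\bar y)$, and
\[
  (x_k^*,-y_k^*)\in\hN((x_k,y_k);\gph M)\quad\text{for some }x_k^*\text{ with }\|x_k^*\|\to0 .
\]
The mapping $M$ is \emph{PSNC} at this point and in this direction if $y_k^*\ws0$ implies $\|y_k^*\|\to0$ for every such sequence \cite[Definition~4.6]{MY}.
\end{definition}

Whenever $P$ and $\Lambda$ appear, we assume that $P(\bar x)\in\Lambda$ and, as in \cite{MY}, that the Hadamard directional derivative
\[
  v:=\lim_{t\downarrow0,\ u'\to u}\frac{P(\bar x+tu')-P(\bar x)}{t}
\]
exists. For $P$, the words ``abnormal'' and ``PSNC'' refer to the point $(\bar x,P(\bar x))$ and the direction $(u,v)$. For $G$, they refer to $(\bar x,0)$ and $(u,0)$. For $\Lambda$, ``SNC'' refers to $P(\bar x)$ and $v$. The relation $x^*\in D_N^*P(\bar x;(u,v))(y^*)$ means that $(x^*,-y^*)\in N((\bar x,P(\bar x));\gph P;(u,v))$. The set of abnormal multipliers is
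\[
  \mathcal M(u):=\{y^*\in N(P(\bar x);\Lambda;v)\mid 0\in D_N^*P(\bar x;(u,v))(y^*)\}.
\]

\begin{definition}[Directional Pseudo-Normality]\label{def:pseudo}
A \emph{test sequence} for $y^*$ is a sequence $(x_k,s_k,y_k^*)$ such that
\[
  x_k\xrightarrow{u}\bar x,\qquad s_k\to P(\bar x),\qquad y_k^*\in\hN(s_k;\Lambda),\qquad y_k^*\ws y^* .
\]
\emph{Pseudo-normality} holds at $\bar x$ in the direction $u$ if no nonzero $y^*\in\mathcal M(u)$ has a test sequence satisfying \eqref{eq:limit} for all $k$.
\end{definition}

This is the condition of \cite[Definition~4.1]{BYZ}, read with weak$^*$ convergence. Replacing \eqref{eq:limit} by \eqref{eq:moving} gives \cite[Definition~4.1]{MY}.

\subsection{Variational Tools}
We use Ekeland's principle in the following form. Let $F$ be lower semicontinuous and bounded below on a complete metric space with metric $\varrho$. Given a starting point $p_0$ and a slope $\delta>0$, there is a point $\hat p$ that minimizes $F+\delta\varrho(\cdot,\hat p)$ and satisfies $F(\hat p)+\delta\varrho(\hat p,p_0)\le F(p_0)$.

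The next statement combines the fuzzy sum rule \cite[Theorem~2.33]{Mo} with the sum rule of convex analysis.

\begin{lemma}\label{lem:fuzzy}
Let $\Gamma\subset X\times Y$ be closed and let $\phi:Y\to\R$ be convex and Lipschitz. Suppose that $\hat p=(\hat x,\hat y)$ locally minimizes $p=(x,y)\mapsto\phi(y)+\delta\|p-\hat p\|$ on $\Gamma$. Then, for every $\gamma>0$, there are $p\in\Gamma$, $(x^*,-y^*)\in\hN(p;\Gamma)$, $y'\in Y$ and $q\in\partial\phi(y')$ with
\[
  \|p-\hat p\|\le\gamma,\quad\|y'-\hat y\|\le\gamma,\quad\|x^*\|\le\delta+\gamma,\quad\|y^*-q\|\le\delta+\gamma .
\]
\end{lemma}

We often take $\phi=\dist(\cdot,K)$ with $K$ closed and convex. If $y'\notin K$, then $\|q\|=1$ and $\ip{q}{w-y'}\le0$ for all $w\in K$. In particular, $q\in E^\perp$ when $K$ is a translate of a subspace $E$.

The following lemma is the usual first step toward dual criteria for subregularity; cf.\ \cite{Gf14}.

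\begin{lemma}\label{lem:ekeland}
Let $G$ have closed graph and fail to be metrically subregular at $(\bar x,0)\in\gph G$ in the direction $u$. Let $|\cdot|$ be an equivalent norm on $Y$. Then there are $t_k\downarrow0$ and $\hat p_k=(\hat x_k,\hat y_k)\in\gph G$ such that $(\hat x_k-\bar x)/t_k\to u$, $k\|\hat y_k\|=o(t_k)$, $0\notin G(\hat x_k)$, and
\begin{equation}\label{eq:ekeland}
  |\hat y_k|\le|y|+k^{-1}\|p-\hat p_k\|\qquad\forall p=(x,y)\in\gph G .
\end{equation}
\end{lemma}

\begin{proof}
There are $t_k\downarrow0$, $u_k\to u$ and $p_k=(\bar x+t_ku_k,y_k)\in\gph G$ with $|y_k|<d_k/k^2$, where $d_k:=\dist(\bar x+t_ku_k,G^{-1}(0))\le t_k\|u_k\|$. Apply Ekeland's principle to $|y|$ on $\gph G$, starting at $p_k$ with slope $1/k$. This gives \eqref{eq:ekeland}, together with $|\hat y_k|<d_k/k^2$ and $\|\hat p_k-p_k\|<d_k/k$. The other assertions follow from these two bounds.
\end{proof}

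\begin{lemma}\label{lem:decouple}
Let $G=P-\Lambda$. If $P$ is PSNC or $\Lambda$ is SNC, then $G$ is PSNC. If $(x_k,y_k,y_k^*)$ is abnormal for $G$ and $y_k^*\ws y^*$, then $y^*\in\mathcal M(u)$ and $(x_k,P(x_k)-y_k,y_k^*)$ is a test sequence for $y^*$.
\end{lemma}

\begin{proof}
Let $(x_k,y_k,y_k^*)$ be abnormal for $G$, and put $s_k:=P(x_k)-y_k$. Vary $x$ and $s$ separately in $(x,P(x)-s)\in\gph G$, as in \cite[Lemma~3.4]{MY}. This shows that $(x_k^*,-y_k^*)\in\hN((x_k,P(x_k));\gph P)$ and $y_k^*\in\hN(s_k;\Lambda)$. By the definition of $v$, the sequence $(x_k,P(x_k),y_k^*)$ is abnormal for $P$, and $s_k\xrightarrow{v}P(\bar x)$. Both claims follow.
\end{proof}

\section{Directional Pseudo-Normality in Asplund Spaces}\label{sec:pseudo}
When subregularity fails, Gfrerer's criterion \cite[Corollary~1]{Gf14} supplies an abnormal sequence with
\begin{equation}\label{eq:aligned}
  \|y_k^*\|=1,\qquad\ip{y_k^*}{y_k/\|y_k\|}\to1 .
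\end{equation}
The proofs in \cite{BYZ,MY} rest on such a sequence. We first show that it cannot serve our purpose, using oscillating functions of the kind employed by Opial \cite{Op}.

\begin{example}\label{ex:opial}
Let $X=\R$, $Y=L^3(0,1)$, $\bar x=0$ and $u=1$. Let $\zeta$ be $1$-periodic, equal to $2$ on $[0,\frac14)$ and to $-1$ on $[\frac14,1)$. Put $z_n(\omega):=\zeta(n\omega)$ and $a_n:=z_n|z_n|\in Y^*$. Then $\int z_n=-\frac14$, whereas $a_n$ converges weakly to the constant $+\frac14$. Define
\[
  G(0):=Y,\qquad G(1/n):=\{y\mid\ip{a_n}{y}\ge n^{-2}\},\qquad G(x):=\emptyset\ \text{otherwise}.
\]
The graph is closed, and $G$ is not subregular in the direction $u$. Every abnormal sequence has $x_k=1/n_k$ and $y_k^*\in\R_+a_{n_k}$ for large $k$, so $G$ is PSNC. Under \eqref{eq:aligned}, the limit $y^*$ is a positive constant, and uniform convexity gives $y_k/\|y_k\|-z_{n_k}/\|z_{n_k}\|\to0$. Hence $\ip{y^*}{y_k}<0$ for all large $k$.
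\end{example}

A sequence with the correct sign nevertheless always exists.

\begin{theorem}\label{thm:pseudo}
Let $X,Y$ be Asplund spaces, and let $G:X\rightrightarrows Y$ have closed graph and be PSNC at $(\bar x,0)\in\gph G$ in the direction $(u,0)$. If $G$ is not metrically subregular at $(\bar x,0)$ in the direction $u$, then there is an abnormal sequence $(x_k,y_k,y_k^*)$ with $y_k^*\ws y^*\neq0$ such that, for all $k$,
\begin{equation}\label{eq:both}
  0\notin G(x_k),\qquad\ip{y^*}{y_k}>0,\qquad\ip{y_k^*}{y_k}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $W_\varepsilon:=W_\varepsilon((\bar x,0);(u,0))$. It suffices to obtain \eqref{eq:both} for large $k$, and then $y^*\ne0$ is automatic.

\textbf{Step 1: An alternative.}
Fix a finite-dimensional subspace $E\subset Y$ and $0<\theta\le\frac14$. Apply Lemma~\ref{lem:ekeland} to the norm
\[
  |y|:=\theta\|y\|+\dist(y,E).
\]
Then apply Lemma~\ref{lem:fuzzy} at $\hat p_k$ with a sufficiently small $\gamma\le\|\hat y_k\|/k$. We obtain an abnormal sequence $(x_k,y_k,y_k^*)$ with $0\notin G(x_k)$, and subgradients $q_k\in\partial|\cdot|(y_k')$ with $\|y_k^*-q_k\|\to0$. We may arrange that $y_k'\notin E$ whenever $\hat y_k\notin E$. Since $\ip{q_k}{y_k'}=|y_k'|\ge\theta\|y_k'\|$, we have
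\[
  \liminf_{k\to\infty}\ \ip{y_k^*}{y_k/\|y_k\|}\ge\theta .
\]

Suppose that $\hat y_k\in E$ for infinitely many $k$. Along a subsequence, $y_k/\|y_k\|$ then converges in norm to some $z$, and $y_k^*\ws y^*$. Hence $\ip{y^*}{z}\ge\theta$, and the theorem follows.

Otherwise, for large $k$, the functional $q_k$ lies within $\theta$ of a unit element of $E^\perp$. We may assume that this happens for all $E$ and $\theta$. Taking one term of large index, we get the following. For all $E$, $\theta$ and $\varepsilon>0$, there are $p=(x,y)\in W_\varepsilon\cap\gph G$ and $(x^*,-a)\in\hN(p;\gph G)$ with $0\notin G(x)$ and
\begin{equation}\label{eq:alt}
  \|x^*\|<\varepsilon,\qquad\tfrac12<\|a\|<2,\qquad\|a|_E\|\le2\theta,\qquad\ip{a}{y}\ge\tfrac\theta2\|y\| .
\end{equation}
Only this statement is carried into the remaining steps.

\textbf{Step 2: A limit that annihilates all residuals.}
For $k\ge4$ we choose $p_k=(x_k,y_k)$, $x_k^*$, $a_k$ and $h_k$ recursively. The first three are given by \eqref{eq:alt} with
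\[
  E=\operatorname{span}\{y_j,h_j\mid4\le j<k\},\qquad\theta=k^{-1},\qquad\varepsilon=k^{-4}.
\]
The last is a unit vector with $\ip{a_k}{h_k}\ge\frac12$. From now on $k$ runs through an infinite set along which $a_k\ws y^*$. By construction, $\ip{y^*}{y_j}=\ip{y^*}{h_j}=0$ for every $j$. Thus $b_k:=a_k-y^*$ satisfies
\begin{equation}\label{eq:bk}
  b_k\ws0,\qquad\tfrac12\le\|b_k\|\le4,\qquad\ip{b_k}{y_k}=\ip{a_k}{y_k}\ge\frac{\|y_k\|}{2k}>0 .
\end{equation}

\textbf{Step 3: A perturbation along $b_k$.}
Since $\|x_k^*\|<k^{-4}$, the definition of a Fr\'echet normal gives a closed ball $B_k$, with center $p_k$ and radius $r_k>0$, such that
\begin{equation}\label{eq:frechet}
  \ip{a_k}{y-y_k}\ge-k^{-4}\|p-p_k\|\qquad\forall p=(x,y)\in B_k\cap\gph G .
\end{equation}
Shrink it so that $r_k\le\min\{1,k^{-2}\|y_k\|\}$, $B_k\subset W_{1/k}$, and $0\notin G(x)$ for $(x,y)\in B_k$. Put $\tau_k:=r_k/(4k^3)$ and
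\[
  \phi_k(y):=\ip{a_k}{y-y_k}+k\bigl(\ip{b_k}{y-y_k}+\tau_k\bigr)^+ .
\]
Apply Ekeland's principle to $\phi_k$ on $B_k\cap\gph G$, starting at $p_k$ with slope $k^{-2}$. By \eqref{eq:frechet}, the resulting point $\check p_k$ satisfies
\[
  (k^{-2}-k^{-4})\|\check p_k-p_k\|\le\phi_k(y_k)=k\tau_k .
\]
Hence $\|\check p_k-p_k\|\le r_k/2$, so $\check p_k$ is interior to $B_k$. We apply Lemma~\ref{lem:fuzzy} there with $\gamma=\tau_k/k$. It yields a point $(\tilde x_k,\tilde y_k)\in B_k\cap\gph G$, a Fr\'echet normal $(\tilde x_k^*,-\tilde y_k^*)$ to $\gph G$ at this point, and a subgradient $a_k+\lambda_kb_k\in\partial\phi_k(y_k')$, such that
\begin{equation}\label{eq:new}
  \|\tilde x_k^*\|\le\frac2{k^2},\qquad
  \|\tilde y_k^*-a_k-\lambda_kb_k\|\le\frac2{k^2},\qquad
  \|y_k'-\tilde y_k\|\le\frac{2\tau_k}k .
\end{equation}
Here $0\le\lambda_k\le k$, and $\lambda_k=k$ if $\ip{b_k}{y_k'-y_k}>-\tau_k$.

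\textbf{Step 4: The signs.}
The sequence $\{\lambda_k\}$ is bounded. Indeed, suppose that $\lambda_k\to\infty$ along a subsequence. Then $(\tilde x_k,\tilde y_k,\tilde y_k^*/\lambda_k)$ is abnormal and $\|\tilde y_k^*/\lambda_k-b_k\|\to0$. By \eqref{eq:bk}, this contradicts PSNC.

It follows that $(\tilde x_k,\tilde y_k,\tilde y_k^*)$ is abnormal and that $\tilde y_k^*\ws y^*$, with the same limit as in Step~2. Moreover, $\lambda_k<k$ for large $k$, so $\ip{b_k}{y_k'-y_k}\le-\tau_k$. Using $\ip{y^*}{y_k}=0$ and \eqref{eq:bk}--\eqref{eq:new}, we obtain, for large $k$,
\[
  \ip{y^*}{\tilde y_k}=\ip{a_k}{\tilde y_k-y_k}-\ip{b_k}{\tilde y_k-y_k}
  \ge-\frac{4\tau_k}k+\tau_k-\frac{8\tau_k}k>0
\]
and
\begin{align*}
  \ip{\tilde y_k^*}{\tilde y_k}
  &\ge(1+\lambda_k)\ip{a_k}{y_k}-2k^{-2}\|y_k\|-\|\tilde y_k^*\|r_k\\
  &\ge\Bigl(\frac1{2k}-\frac{2+\|\tilde y_k^*\|}{k^2}\Bigr)\|y_k\|>0 .
\end{align*}
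Finally, $0\notin G(\tilde x_k)$ by the choice of $B_k$.
\end{proof}

PSNC is normally used to keep a weak$^*$ limit away from zero. Here it acts as a constraint qualification for the added inequality $\ip{b_k}{y-y_k}\le-\tau_k$. That inequality fixes the sign, and its contribution $\lambda_kb_k$ to the multiplier disappears in the limit.

\begin{corollary}\label{cor:pseudo}
Suppose that $P$ is PSNC or that $\Lambda$ is SNC. If pseudo-normality holds at $\bar x$ in the direction $u$, then $P-\Lambda$ is metrically subregular at $(\bar x,0)$ in the direction $u$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:pseudo} with Lemma~\ref{lem:decouple}.
\end{proof}

By \eqref{eq:both}, it is enough to exclude the test sequences that satisfy \eqref{eq:limit} and \eqref{eq:moving} simultaneously. Thus Theorem~\ref{thm:pseudo} also contains \cite[Corollary~4.9]{MY}. With a fixed multiplier available, the reduction to a scalar maximum, known in finite dimensions from \cite{BYZ,BCH}, carries over.

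\begin{corollary}\label{cor:poly}
Let $P$ be PSNC. Let $\Lambda$ be a finite union of sets, each of which is the intersection of a closed affine subspace with finitely many closed half-spaces. Suppose that each $y^*\in\mathcal M(u)$ satisfies $\ip{y^*}{P(x)-P(\bar x)}\le0$ on some $W_\varepsilon(\bar x;u)$, where $\varepsilon$ may depend on $y^*$. Then pseudo-normality and metric subregularity hold in the direction $u$.
\end{corollary}

\begin{proof}
Take a test sequence for $y^*\in\mathcal M(u)$. Along a subsequence, all $s_k$ lie in the same piece of $\Lambda$ and have the same active inequalities. Let $A$ be the closed affine subspace defined by the equations of this piece and by these inequalities taken as equations. Then $P(\bar x)\in A$, and $\Lambda$ contains a neighborhood of $s_k$ in $A$. So each $y_k^*$, and hence $y^*$, is constant on $A$. Therefore $\ip{y^*}{P(x_k)-s_k}=\ip{y^*}{P(x_k)-P(\bar x)}\le0$ for large $k$ in the subsequence. Now apply Corollary~\ref{cor:pseudo}.
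\end{proof}

\begin{example}\label{ex:linear}
Let $P(\alpha,\beta)=(\alpha,0)$ on $\R^2$, $\Lambda=\{0\}$, $\bar x=0$ and $u=(0,1)$. Then $\mathcal M(u)=\{0\}\times\R$, and Corollary~\ref{cor:poly} applies. The condition of \cite[Definition~4.1]{MY} fails, because \eqref{eq:moving} holds with $x_k=(k^{-2},k^{-1})$, $s_k=0$ and $y_k^*=(k^{-1},1)$.
\end{example}

\section{Directional Quasi-Normality in Banach Lattices}\label{sec:quasi}
In this section $Y$ is an Asplund Banach lattice, and $|\cdot|$ denotes the lattice modulus. A \emph{component} of $y^*\in Y^*$ is a functional $z^*$ with $|z^*|\wedge|y^*-z^*|=0$.

\begin{definition}[Directional Quasi-Normality]\label{def:quasi}
A vector $y\in Y$ \emph{has the sign of} $y^*$ if $\ip{z^*}{y}>0$ for every nonzero component $z^*$ of $y^*$. \emph{Quasi-normality} holds at $\bar x$ in the direction $u$ if no nonzero $y^*\in\mathcal M(u)$ has a test sequence such that $P(x_k)-s_k$ has the sign of $y^*$ for all $k$.
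\end{definition}

In $\R^d$ the sign condition says that $y_i^*y_i>0$ whenever $y_i^*\ne0$, so we recover \cite[Definition~4.3]{MY}. In $L^p$ it says that $y^*y>0$ almost everywhere on $\{y^*\ne0\}$. Thus each single residual may have to satisfy infinitely many strict inequalities. Since $y^*$ is a component of itself, pseudo-normality implies quasi-normality.

The norm of $Y$ is \emph{order continuous} if every decreasing net with infimum $0$ converges to $0$ in norm. This holds in all reflexive lattices and in $c_0$. It fails in the space $c$ of convergent sequences.

\begin{theorem}\label{thm:quasi}
For an Asplund Banach lattice $Y$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The norm of $Y$ is order continuous.
\item[\rm(b)] For every Asplund space $X$ and all $P,\Lambda,\bar x,u$ as in Section~\ref{sec:prelim} such that $P$ is PSNC, quasi-normality at $\bar x$ in the direction $u$ implies that $P-\Lambda$ is metrically subregular at $(\bar x,0)$ in the direction $u$.
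\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. We also need the following facts, which hold under (a).
\begin{enumerate}
\item[(L1)] Order intervals are weakly compact, and closed ideals are projection bands. Since $Y$ does not contain $\ell^1$, bounded disjoint sequences are weakly null. See \cite[Section~2.4]{MN}.
\item[(L2)] For $0\ne g\ge0$, the band $Y_g$ generated by $g$ can be identified, as a vector lattice, with an ideal of $L^1(\mu)$ for a probability measure $\mu$. Its dual is then a lattice of densities \cite[Theorem~1.b.14]{LT}. After a change of density, $g$ is the constant $1$. By order continuity, a uniformly bounded sequence that converges in measure converges in $Y$.
\end{enumerate}

\begin{lemma}\label{lem:diag}
Assume {\rm(a)}. Let $A_1,A_2,\dots$ be subsets of a ball in $Y^*$, and let $y^*$ belong to the weak$^*$ closure of each $A_n$. Then there are $m_n\to\infty$ and $a_n\in A_{m_n}$ with $a_n\ws y^*$.
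\end{lemma}

\begin{proof}
We may assume $Y\ne\{0\}$. Let $\{g_i\}$ be a maximal disjoint family of positive unit vectors. By (L1) and the Eberlein--\v Smulian theorem, $\bigcup_i[-g_i,g_i]$ is weakly compact and spans a dense subspace. By \cite{AL}, dual balls are then weak$^*$ homeomorphic to weakly compact subsets of a Banach space. Hence every point in the weak$^*$ closure of a bounded set is the limit of a sequence from that set.

Choose $e,e^*$ with $\ip{e^*}{e}=1$. The point $y^*$ lies in the weak$^*$ closure of
\[
  \bigcup_n\bigl\{a+e^*/n\bigm| a\in A_n,\ |\ip{a-y^*}{e}|\le1/(2n)\bigr\}.
\]
Take a sequence $a_n+e^*/m_n$ in this union that converges weak$^*$ to $y^*$. Since $\ip{a_n+e^*/m_n-y^*}{e}\ge1/(2m_n)$, we have $m_n\to\infty$.
\end{proof}

The next lemma is a directional form of two known facts. Sequential and topological normal compactness agree in weakly compactly generated spaces \cite{FM}, and the latter leads to Ioffe's finite codimension property \cite{Io}.

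\begin{lemma}\label{lem:correct}
Assume {\rm(a)}, and let $P$ be PSNC. Then there are a finite-dimensional subspace $E\subset Y$ and $\kappa>0$ with the following property. If $t_k\downarrow0$, $(x_k-\bar x)/t_k\to u$ and $\|w_k-P(x_k)\|=o(t_k)$, then, for large $k$, there are $x_k'\in X$ and $e_k\in E$ with
\[
  P(x_k')=w_k+e_k,\qquad\|x_k'-x_k\|+\|e_k\|\le\kappa\|w_k-P(x_k)\| .
\]
\end{lemma}

\begin{proof}
Write $W_\varepsilon:=W_\varepsilon((\bar x,P(\bar x));(u,v))$. Let $A(\varepsilon)$ be the set of $y^*$ with $\frac12\le\|y^*\|\le2$ such that $(x^*,-y^*)\in\hN(p;\gph P)$ for some $p\in W_\varepsilon$ and $\|x^*\|\le\varepsilon$. By PSNC and Lemma~\ref{lem:diag}, the origin is outside the weak$^*$ closure of some $A(\varepsilon)$. After decreasing $\varepsilon<1$, we find a finite-dimensional $E$ such that
\begin{equation}\label{eq:codim}
  \|y^*|_E\|>\varepsilon\qquad\forall y^*\in A(\varepsilon).
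\end{equation}

Apply Ekeland's principle to $\dist(y,w_k+E)$ on $\gph P$, starting at $(x_k,P(x_k))$ with slope $\varepsilon/4$. The resulting point $(x_k',P(x_k'))$ is within $4\varepsilon^{-1}\|w_k-P(x_k)\|=o(t_k)$ of the starting point. It therefore lies in $W_\varepsilon$ for large $k$. If $P(x_k')\notin w_k+E$, then Lemma~\ref{lem:fuzzy} gives $y^*\in A(\varepsilon)$ within $\varepsilon/2$ of a unit element of $E^\perp$, contrary to \eqref{eq:codim}. The assertion follows with $\kappa=1+4/\varepsilon$.
\end{proof}

Sequential normal compactness does not imply an estimate like \eqref{eq:codim} in every Asplund space \cite{FM}. This is why Theorem~\ref{thm:pseudo} required a different argument.

Now assume (a), let $P$ be PSNC, and suppose that $G=P-\Lambda$ is not subregular in the direction $u$. Take $t_k$ and $(\hat x_k,\hat y_k)$ from Lemma~\ref{lem:ekeland}, applied to the given norm. We magnify the graph by setting $\rho_k:=\|\hat y_k\|>0$ and
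\[
  \Gamma_k:=\{(\xi,z)\mid(\hat x_k+\rho_k\xi,\ \rho_kz)\in\gph G\}.
\]
This change of variables preserves Fr\'echet normals. Call a sequence $(\xi_n,z_n)\in\Gamma_{k_n}$ \emph{admissible} if $k_n\to\infty$, $\|\xi_n\|/k_n\to0$ and $\{z_n\}$ is bounded. Since $k\rho_k=o(t_k)$, the corresponding points of $\gph G$ tend to $(\bar x,0)$ in the direction $(u,0)$, with parameters $t_{k_n}$.

Let $C$ be the set of norm limits of $z_n$ over admissible sequences. A diagonal argument shows that $C$ is closed. Dividing \eqref{eq:ekeland} by $\rho_k$ shows that $\|z\|\ge1$ on $C$. Moreover, $C\ne\emptyset$. Indeed, Lemma~\ref{lem:correct} with $x_k=\hat x_k$ and $w_k=P(\hat x_k)-\hat y_k\in\Lambda$ gives a bounded sequence of points in $\Gamma_k\cap(X\times E)$.

\begin{lemma}\label{lem:separate}
In this setting, let $Q\subset Y$ be convex with $Q\cap C=\emptyset$, and let $z\in C\cap\overline Q$. Then there are an admissible sequence with $z_n\to z$ and normals $(x_n^*,-y_n^*)\in\hN((\xi_n,z_n);\Gamma_{k_n})$ such that $\|x_n^*\|\to0$, $y_n^*\ws y^*\ne0$, and
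\begin{equation}\label{eq:separate}
  \ip{y^*}{w-z}\le0\qquad\forall w\in Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_n$ be the set of $a$ with $\frac12\le\|a\|\le2$ such that $(x^*,-a)\in\hN((\xi,z');\Gamma_k)$ for some $k\ge n$ and some $x^*,\xi,z'$ with $\max\{\|x^*\|,\|\xi\|/k,\|z'-z\|\}\le1/n$. We claim that, for every $n$ and every nonempty finite $F\subset Q$, some $a\in A_n$ satisfies $\ip{a}{w-z}\le1/n$ on $F$.

Choose $0<\delta\le\frac14$ with $2\delta(1+\|w-z\|)\le1/n$ on $F$. Let $K\subset Q$ be the convex hull of $F$ and of one point of $Q$ at distance less than $\delta^2$ from $z$. Take an admissible sequence $(\xi_m,z_m)\in\Gamma_{k_m}$ with $z_m\to z$. Apply Ekeland's principle to $\dist(\cdot,K)$ on $\Gamma_{k_m}$, starting at $(\xi_m,z_m)$ with slope $\delta$. For large $m$ the point moves by less than $\delta$, so the new points $(\check\xi_m,\check z_m)$ form an admissible sequence. As $K$ is compact and misses $C$, we have $\check z_m\notin K$ for large $m$.

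Fix a large $m$ and apply Lemma~\ref{lem:fuzzy} with small $\gamma$. We get $a\in A_n$, a point $y'$ and a unit functional $q$ such that $\|y'-z\|\le2\delta$, $\|a-q\|\le2\delta$, and $\ip{q}{w-y'}\le0$ on $K$. Hence $\ip{a}{w-z}\le2\delta+2\delta\|w-z\|\le1/n$ on $F$, as claimed.

The sets $A_n$ decrease. By the claim and weak$^*$ compactness, some $y^*$ satisfies \eqref{eq:separate} and lies in the weak$^*$ closure of every $A_n$. Lemma~\ref{lem:diag} gives the required sequences. Finally, $y^*\ne0$ because $G$ is PSNC by Lemma~\ref{lem:decouple}.
\end{proof}

It remains to choose $z$ and $Q$ so that \eqref{eq:separate} forces the sign condition. Ekeland's principle in the norm of $Y$ would leave an error that can reverse the sign on a small set. We use instead the metric induced by the Mazur map $w\mapsto w|w|$. The error is then pointwise proportional to $|z|$.

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
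(a)$\Rightarrow$(b). Suppose that subregularity fails, and let $E,\kappa,C$ be as above. We show that quasi-normality fails.

\textbf{Step 1: Choice of the residual direction.}
Let $g$ be the sum of the moduli of one element of $C$ and of the vectors in a basis of $E$. Represent $Y_g$ as in (L2). Then $I:=[-g,g]$ is the unit ball of $L^\infty(\mu)$, and $C\cap I\ne\emptyset$. Also, there is $\kappa'>0$ with $\|e\|_\infty\le\kappa'\|e\|$ on $E$. Give $I$ the metric
\[
  \varrho(w,w'):=\int\bigl|\,w|w|-w'|w'|\,\bigr|\,d\mu .
\]
The map $w\mapsto w|w|$ is an isometry of $(I,\varrho)$ onto $I$ with its $L^1$ metric, so $(I,\varrho)$ is complete. Convergence in $\varrho$ implies convergence in measure, and hence in $Y$. Thus $C\cap I$ is complete as well.

Ekeland's principle for $\int w^2\,d\mu=\varrho(w,0)$, with slope $\frac12$, gives a point $z$ that minimizes
\[
  \Psi(w):=\int w^2\,d\mu+\tfrac12\varrho(w,z)
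\]
on $C\cap I$. The integrand of $\Psi$ is the larger of $w^2\pm\frac12(w|w|-z|z|)$. Both expressions are convex in $w$, so $\Psi$ is convex. Hence
\[
  Q:=\{w\in I\mid\Psi(w)<\Psi(z)\}
\]
is convex and misses $C$. Since $z\ne0$, we have $\Psi(0)=\frac12\Psi(z)<\Psi(z)$. So $Q$ contains $\theta z$ for $0\le\theta<1$, and $z\in\overline Q$. Take $y^*$ and the sequences from Lemma~\ref{lem:separate}.

\textbf{Step 2: The sign of $z$.}
Let $\varphi$ be the density of $y^*$ on $Y_g$, and put $\sigma:=\sgn\varphi$ and $A:=\{\varphi\ne0,\ \varphi z\le0\}$. For $0<\varepsilon<1$, let $h:=\sigma1_A-\varepsilon z$. Then $zh\le-\varepsilon z^2$, and $z+\tau h\in I$ for $0<\tau<1$. By dominated convergence,
\[
  \Psi'(z;h)=\int(2zh+|zh|)\,d\mu=\int zh\,d\mu<0 .
\]
Thus $z+\tau h\in Q$ for small $\tau>0$, and \eqref{eq:separate} gives $\int_A|\varphi|\,d\mu\le\varepsilon\int\varphi z\,d\mu$. Letting $\varepsilon\to0$ yields $\mu(A)=0$, that is,
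\begin{equation}\label{eq:signz}
  \sigma z>0\quad\text{a.e. on }\{\varphi\ne0\}.
\end{equation}

We must also account for $y^*$ outside $Y_g$. Take a maximal disjoint family of positive unit vectors disjoint from $g$. By (L1), $|y^*|$ is nonzero on only countably many of them. Let $g'$ be a convergent combination of these with positive coefficients. Then $y^*$ vanishes on the band disjoint from $g+g'$. Represent $Y_{g'}$ as in (L2), let $\varphi'$ be the density of $y^*$ there, and put $h':=\sgn\varphi'\in Y_{g'}$. If $g'=0$, put $h':=0$. Every component of $y^*$ is obtained by restricting $\varphi$ and $\varphi'$ to measurable sets.

\textbf{Step 3: Residuals with the exact sign.}
For $\eta>0$, put
\[
  D_\eta:=\{0<|z|<\eta\},\qquad w_\eta:=z+\eta\sigma1_{D_\eta}+\eta^2h' .
\]
Since $\mu(D_\eta)\to0$ as $\eta\to0$, (L2) gives $\|w_\eta-z\|=o(\eta)$. Fix $\eta$ with $\kappa\kappa'\|w_\eta-z\|<\eta$.

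Put $x_n:=\hat x_{k_n}+\rho_{k_n}\xi_n$ and $s_n:=P(x_n)-\rho_{k_n}z_n$. By Lemma~\ref{lem:decouple}, $y^*\in\mathcal M(u)$ and $(x_n,s_n,y_n^*)$ is a test sequence for $y^*$. Apply Lemma~\ref{lem:correct} at $x_n$ with the targets $s_n+\rho_{k_n}w_\eta$. For large $n$, it gives $x_n'=x_n+o(t_{k_n})$ and $e_n\in E$ such that
\[
  P(x_n')-s_n=\rho_{k_n}(w_\eta+e_n),\qquad
  \|e_n\|_\infty\le\kappa\kappa'\|w_\eta-z_n\|<\eta .
\]
By \eqref{eq:signz}, the part of $w_\eta+e_n$ in $Y_g$ satisfies
\[
  \sigma\,(z+\eta\sigma1_{D_\eta}+e_n)\ge\eta-\|e_n\|_\infty>0\quad\text{a.e. on }\{\varphi\ne0\}.
\]
Its part in $Y_{g'}$ is $\eta^2\sgn\varphi'$. Hence $P(x_n')-s_n$ has the sign of $y^*$. Since $(x_n',s_n,y_n^*)$ is still a test sequence, quasi-normality fails.

\medskip
(b)$\Rightarrow$(a). Suppose that the norm is not order continuous. Then there are $g$ and disjoint vectors $0\le g_n\le g$ with $\|g_n\|\ge1$ \cite[Theorem~2.4.2]{MN}. Take positive unit functionals $\psi_n$ with $\psi_n(g_n)\ge1$. The formula
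\[
  f_n(y):=\sup_m\psi_n(y\wedge mg_n),\qquad y\ge0,
\]
defines linear functionals $0\le f_n\le\psi_n$ with $f_n(g)\ge1$ and $f_n(g_j)=0$ for $j\ne n$. Any positive functional $\psi$ with $\psi(g_n)=0$ is disjoint from $f_n$, because for $y\ge0$,
\[
  (\psi\wedge f_n)(y)\le\psi(y\wedge mg_n)+f_n(y-y\wedge mg_n)\to0\quad(m\to\infty).
\]
Let $f_\infty$ be a weak$^*$ cluster point of $\{f_n\}$. Then $f_\infty(g)\ge1$ and $f_\infty(g_n)=0$ for all $n$. So $f_\infty,f_1,f_2,\dots$ are nonzero and pairwise disjoint. Put
\[
  y^*:=f_\infty-\sum_n2^{-n}f_n\ne0 .
\]
A vector $y$ with the sign of $y^*$ would satisfy $f_\infty(y)>0>f_n(y)$ for all $n$, which is impossible. Hence no vector has the sign of a nonzero multiple of $y^*$.

Choose $z$ with $\ip{y^*}{z}=1$, and define
\[
  X:=\R\times\ker y^*,\qquad P(t,w):=w+t^2z,\qquad\Lambda:=\{0\},
\]
with $\bar x=0$ and $u=(1,0)$. The mapping $P$ is smooth. The multipliers of any abnormal sequence for $P$ satisfy $\dist(y_k^*,\R y^*)=\|y_k^*|_{\ker y^*}\|\to0$. Therefore $P$ is PSNC and $\mathcal M(u)\subset\R y^*$, so quasi-normality holds. However, $P^{-1}(0)=\{0\}$ and $\|P(t,0)\|=t^2\|z\|$. Thus subregularity fails in the direction $u$.
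\end{proof}

The next example shows that Theorem~\ref{thm:quasi} covers systems that Corollary~\ref{cor:pseudo} does not.

\begin{example}
Let $Y=L^p(0,1)$ with $1<p<\infty$, and let $Z:=\{w\in Y\mid\int w=\int\omega w=0\}$. On $X=\R^2\times Z$ define
\[
  P(t,r,w)(\omega):=w(\omega)+r(2\omega-1)+r^2,
\]
and take $\Lambda=\{0\}$, $\bar x=0$ and $u=(1,0,0)$. As $Z$ has finite codimension, $P$ is PSNC. The set $\mathcal M(u)$ consists of the constant functions. Pseudo-normality fails because $\int P=r^2$. On the other hand,
\[
  \int\omega P=\frac r6+\frac{r^2}2,\qquad\int(1-\omega)P=-\frac r6+\frac{r^2}2 .
\]
For $|r|<\frac13$, the product of these numbers is nonpositive. So $P(t,r,w)$ is neither positive a.e.\ nor negative a.e., and quasi-normality holds.
\end{example}

In contrast to Corollary~\ref{cor:pseudo}, the compactness assumption in Theorem~\ref{thm:quasi} cannot be moved from $P$ to $\Lambda$.

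\begin{example}
Let $Y=\ell^2$ with unit vectors $e_i$, and let $a\in\ell^2$ have positive entries. Put $\pi(s):=(\sum_{i\ge2}(s_i^+)^2)^{1/2}$ and
\[
  \Lambda:=\{s\mid\ip{a}{s}-\|s\|\pi(s)\le0\},\qquad P(t):=t^2e_1\quad(t\in\R),
\]
with $\bar x=0$ and $u=1$. Since $P^{-1}(\Lambda)=\{0\}$, subregularity fails. The function defining $\Lambda$ has strict derivative $a$ at $0$. Hence $\Lambda$ is SNC and $\mathcal M(u)\subset\R_+a$ \cite[Theorems~1.17 and~1.22]{Mo}.

Suppose that $s\in\Lambda$ and that $P(t)-s$ has the sign of $a$. Then $s_i<0$ for $i\ge2$, so $s$ lies in the half-space $\{\ip{a}{\cdot}\le0\}\subset\Lambda$. A nonzero Fr\'echet normal at $s$ would force $\ip{a}{s}=0$ and $a\in\hN(s;\Lambda)$. This is impossible: with $\beta:=\|s\|/(2a_1)$, the points $s+|s_i|(2e_i+\beta e_1)$ tend to $s$ and belong to $\Lambda$ for large $i$. Hence quasi-normality holds.
\end{example}

\section{Joint Constraints and Directional Optimality Conditions}\label{sec:appl}
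Let $Y=Y_1\times Y_2$, $P=(P_1,P_2)$ and $\Lambda=\Lambda_1\times\Lambda_2$, where each $P_i$ is continuously Fr\'echet differentiable. Put $F_i:=P_i-\Lambda_i$, $v_i:=\nabla P_i(\bar x)u$ and $S_1:=F_1^{-1}(0)$. Following \cite{GY,MY}, we assume that the first block is already known to be subregular. No compactness is required of that block, and signs are tested only at points that satisfy it exactly.

\begin{theorem}\label{thm:joint}
Let $F_1$ be metrically subregular at $(\bar x,0)$ in the direction $u$, and let $\Lambda_2$ be SNC at $P_2(\bar x)$ in the direction $v_2$. Suppose that no pair $(y_1^*,y_2^*)$ has both of the following properties.
\begin{enumerate}
\item[\rm(i)] $\nabla P_1(\bar x)^*y_1^*+\nabla P_2(\bar x)^*y_2^*=0$, and $y_i^*\in N(P_i(\bar x);\Lambda_i;v_i)$ for $i=1,2$.
\item[\rm(ii)] There are $x_k\in S_1$, $s_k\to P_2(\bar x)$ and $z_k^*\in\hN(s_k;\Lambda_2)$ such that $x_k\xrightarrow{u}\bar x$, $z_k^*\ws y_2^*$ and $\ip{y_2^*}{P_2(x_k)-s_k}>0$ for all $k$.
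\end{enumerate}
Then $P-\Lambda$ is metrically subregular at $(\bar x,0)$ in the direction $u$.
\end{theorem}

\begin{proof}
Let $H(x):=F_2(x)$ for $x\in S_1$, and $H(x):=\emptyset$ otherwise. The graph of $H$ is the image of $S_1\times\Lambda_2$ under the diffeomorphism $(x,s)\mapsto(x,P_2(x)-s)$. Its Fr\'echet normals $(x^*,-z^*)$ are therefore characterized by
\[
  x^*-\nabla P_2(x)^*z^*\in\hN(x;S_1),\qquad z^*\in\hN(s;\Lambda_2).
\]
In particular, $H$ is PSNC. Suppose that $H$ is not subregular in the direction $u$. Then Theorem~\ref{thm:pseudo} gives $y_2^*\in N(P_2(\bar x);\Lambda_2;v_2)$ that satisfies (ii) and $-\nabla P_2(\bar x)^*y_2^*\in N(\bar x;S_1;u)$. By (ii), $v_1$ is tangent to $\Lambda_1$. Since $F_1$ is subregular in the direction $u$, the preimage rule \cite[Theorem~2.6]{MY2} gives
\[
  N(\bar x;S_1;u)\subset\nabla P_1(\bar x)^*N(P_1(\bar x);\Lambda_1;v_1).
\]
This yields (i), a contradiction. So $H$ is subregular in the direction $u$.

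Suppose now that the conclusion fails, and put $S:=P^{-1}(\Lambda)=H^{-1}(0)$. There are $x_k=\bar x+t_ku_k\notin S$, with $t_k\downarrow0$ and $u_k\to u$, such that $r_k:=\dist(P(x_k),\Lambda)=o(\dist(x_k,S))$. In particular, $r_k=o(t_k)$. Subregularity of $F_1$ gives $x_k'\in S_1$ with $\|x_k'-x_k\|=O(r_k)$. Then $x_k'\xrightarrow{u}\bar x$ and $\dist(0,H(x_k'))=O(r_k)$. Subregularity of $H$ gives $\dist(x_k,S)=O(r_k)$, a contradiction.
\end{proof}

The hypothesis on multipliers holds in particular when (i) implies $y_2^*=0$. For finite-dimensional $Y_1$ and $Y_2$, this special case is the criterion of \cite[Corollary~4.14]{MY}.

Finally, we return to \eqref{eq:model}. A direction $u$ is \emph{critical} if there are $t_k\downarrow0$ and $u_k\to u$ such that $(f(\bar x+t_ku_k)-f(\bar x))^+$ and $\dist(P(\bar x+t_ku_k),\Lambda)$ are both $o(t_k)$. Let $\partial f(\bar x;u)$ be the set of weak$^*$ limits of Fr\'echet subgradients of $f$ at points $x_k\xrightarrow{u}\bar x$.

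\begin{corollary}
Let $\bar x$ be a local minimizer of \eqref{eq:model}, and let $u$ be a critical direction. Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(i)] $P$ is PSNC or $\Lambda$ is SNC, and pseudo-normality holds in the direction $u$.
\item[\rm(ii)] $Y$ is a Banach lattice with order continuous norm, $P$ is PSNC, and quasi-normality holds in the direction $u$.
\item[\rm(iii)] The assumptions of Theorem~\ref{thm:joint} are satisfied.
\end{enumerate}
Then there is $z^*\in N(P(\bar x);\Lambda;v)$ with $0\in\partial f(\bar x;u)+D_N^*P(\bar x;(u,v))(z^*)$.
\end{corollary}

\begin{proof}
In each case $P-\Lambda$ is metrically subregular in the direction $u$. Under this property, the stated inclusion is \cite[Theorem~7(ii)]{Gf13}, in the decoupled form of \cite[Theorem~3.3 and Remark~3.7]{MY}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Under directional PSNC, pseudo-normality needs no modification in Asplund spaces. The sign condition may be imposed on the limit multiplier, although the sequences that witness it cannot always be those of the finite-dimensional proof. Quasi-normality depends on the order structure of the image space. It is a valid criterion exactly in the Asplund lattices with order continuous norm, and so it distinguishes even the isomorphic spaces $c_0$ and $c$.

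\end{document}
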